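# Which Banach Spaces Admit Parameter-free Online Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Banach spaces in which one online algorithm has sublinear regret against every comparator. If the regret need only be $o(T)$ on each loss sequence, they are exactly the weakly Lindelöf determined spaces. If each comparator must have an $o(T)$ bound valid for all sequences, they are exactly the subspaces of Hilbert-generated spaces. Both proofs show that the reductions of Cutkosky and Orabona are complete: whenever some algorithm succeeds, so does one assembled from coin betting, gradient descent in a Hilbert space, and their constraint reduction. Follow-the-Regularized-Leader has no such universality, and it fails in a reflexive space where coin betting succeeds. For gradients from a predual, the criterion is the Radon–Nikodým property. Finally, every class of finite Littlestone dimension has a kernel under which each of its members is a halfspace with positive margin.

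## 1 Learning Without a Unit-Ball Algorithm

Online linear optimization in a real Banach space $B$ is a repeated game. In round $t$ the learner chooses $w_t\in B$, the adversary answers with a gradient $g_t$ from the unit ball $K$ of the dual space, and the learner pays $\langle g_t,w_t\rangle$. The regret against a comparator $u\in B$ and its worst-case value are
$$R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle,\qquad \bar R_T(u)=\sup_{g_1,\dots,g_T\in K}R_T(u).$$
Lipschitz convex losses include the linear ones and reduce to them through subgradients, so our characterizations apply to them too.

A parameter-free algorithm competes with all $u\in B$ at once. Cutkosky and Orabona [10] build such algorithms with three black-box reductions. The first produces a one-dimensional coin-betting algorithm. The second extends it to $B$ with the help of an algorithm for the unit ball. The third enforces constraints.

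An algorithm with uniformly sublinear regret on the unit ball exists only when $B$ is superreflexive [26, 27]. This excludes $\ell_1$, $c_0$, $L_1$, $C[0,1]$ and many reflexive spaces. However, a parameter-free guarantee may depend on the comparator, and it need not do so only through $\|u\|$. So we ask: *in which Banach spaces can one compete with every comparator, and do the reductions reach all of them?* The question has two natural readings.

**Definition 1.** An algorithm is *consistent* if $\limsup_T R_T(u)/T\le0$ for every $u\in B$ and every infinite gradient sequence. It *has a regret bound* if $\bar R_T(u)=o(T)$ for every $u\in B$.

Each reading turns out to be equivalent to the existence of a suitable coordinate system.

**Definition 2.** A *dictionary* is a set of unit vectors with dense linear span. It is *sparse* if each $g\in K$ is nonzero on only countably many of its elements. A set $\Gamma\subset B$ is *$\epsilon$-thin* if there is an integer $N\ge1$ such that
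$$\#\{\gamma\in\Gamma:\ |\langle g,\gamma\rangle|>\epsilon\}\le N\quad\text{for all }g\in K.$$
A dictionary is *uniformly sparse* if, for each $\epsilon>0$, it is a countable union of $\epsilon$-thin sets.

Our main tool extracts norm-one linear projections from an arbitrary consistent algorithm (Section 2). With it we show that a consistent algorithm exists exactly when $B$ has a sparse dictionary, and that coordinate-wise coin betting is then consistent (Section 3). Next, we show that a regret bound exists exactly when $B$ has a uniformly sparse dictionary. The three reductions then provide one, using a unit-ball algorithm only in a Hilbert space (Section 4). Figure 1 gives the classical names of these spaces.

We then draw three consequences. In Section 5 we separate the guarantees and show that the universality of regularization methods for uniform rates [26] does not extend to consistency. In Section 6 we treat gradients from a predual. In Section 7 we apply the results to infinite classes of experts and classifiers.

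| Guarantee for every $u$ | Possible exactly when $B$ is | Examples |
|---|---|---|
| $\bar R_T(u)=O(r(T))$ for one $r(T)=o(T)$ | superreflexive | $L_p$ for $1<p<\infty$ |
| a regret bound | a subspace of a Hilbert-generated space | all separable spaces; $L_1(\mu)$ for finite $\mu$ |
| consistency | weakly Lindelöf determined | all reflexive spaces |

*Figure 1. Each class strictly contains the one above it. The first row is essentially known. The spaces $\ell_\infty$ and $L_\infty[0,1]$, and the space of measures on $[0,1]$, lie outside all three.*

Earlier characterizations in online linear optimization concern a specified rate. Sridharan and Tewari [27] and Srebro et al. [26] describe uniform rates by martingale type, and Foster et al. [14] give a minimax criterion for whether a proposed adaptive bound is achievable. The closest learning result is due to Lu [20]: a binary class has a mistake bound depending only on the target exactly when it is a countable union of classes of finite Littlestone dimension.

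The two classes of spaces are classical, as is the transfinite decomposition we use [1, 11]. The closest results about them are Gruenhage's description of Corson compacta by a topological game [17], and the work of Raja and Grelier on super weak compactness [15, 24]. To our knowledge, neither class has been connected with regret before.

Our theorems concern existence. They use the axiom of choice, and we claim neither efficiency nor optimal rates. Separable spaces are the easy case. The substance lies in nonseparable spaces, such as the one spanned by any uncountable class of binary classifiers.

**Notation.** An algorithm is any map from finite sequences in $K$ to $B$. Randomization does not help expected regret, since a Bochner integrable play can be replaced by its mean. The *density* of $B$ is the least cardinality of a dense subset, and $S_W(z)$ is the distance from $z$ to $W$. Appendix A states the Banach space theorems that we cite.

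## 2 From Algorithms to Projections

We will cut a learnable space into smaller learnable pieces, so we first need learnability to pass to subspaces. The constraint reduction of [10, Theorem 3] provides this. Its reflexivity assumption can be dropped by using approximate nearest points.

> **Algorithm 1: Constraint reduction without reflexivity**
>
> **Require:** a Banach space $E$, a closed subspace $B\subset E$, a nonempty closed convex set $W\subset B$, and an algorithm $\mathcal A$ in $E$.
>
> For $t=1,2,\dots$:
> 1. Get $z_t\in E$ from $\mathcal A$.
> 2. Play $w_t\in W$ with $\|w_t-z_t\|\le S_W(z_t)+2^{-t}$, and receive $g_t$.
> 3. Extend $g_t$ to $\hat g_t\in E^\star$ of the same norm, and choose $n_t\in\partial S_W(z_t)$.
> 4. Send $\tilde g_t=(\hat g_t+n_t)/2$ to $\mathcal A$.

**Lemma 3.** *In Algorithm 1, $\|\tilde g_t\|_\star\le1$, and $R_T(u)\le1+2R_T^{\mathcal A}(u)$ for all $u\in W$.*

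*Proof.* The function $S_W$ is convex and 1-Lipschitz, so $n_t$ exists and has norm at most 1. For $u\in W$, the subgradient inequality gives $S_W(z_t)\le\langle n_t,z_t-u\rangle$. Hence
$$\langle g_t,w_t-u\rangle\le\langle\hat g_t,z_t-u\rangle+S_W(z_t)+2^{-t}\le2\langle\tilde g_t,z_t-u\rangle+2^{-t}.$$
Sum over $t$. ∎

It is convenient to allow countably many algorithms to share the work.

**Definition 4.** A countable family $\mathscr F$ of algorithms *covers* $u$ if, for each $\epsilon>0$, some member has $\limsup_T R_T(u)/T\le\epsilon$ on every sequence. It *uniformly covers* $u$ if, for each $\epsilon>0$, some member has $\limsup_T\bar R_T(u)/T\le\epsilon$. The space $B$ is *(uniformly) coverable* if one countable family (uniformly) covers all its vectors.

**Lemma 5.** *Closed subspaces of a (uniformly) coverable space are (uniformly) coverable. If a countable family (uniformly) covers a set with dense span in $B$, then $B$ is (uniformly) coverable.*

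*Proof.* For the first claim, apply Lemma 3 to each member of the family.

For the second, close the family under two operations. The algorithm $\mathcal A+\mathcal A'$ plays the sum of the two outputs, as in [9]. Its regret at $u+u'$ is $R^{\mathcal A}_T(u)+R^{\mathcal A'}_T(u')$. For rational $q$, the algorithm $q\mathcal A$ sends $\operatorname{sign}(q)g_t$ to $\mathcal A$ and plays $q$ times its output. Its regret at $qu$ is $|q|R^{\mathcal A}_T(u)$.

The enlarged family is countable, and the vectors it (uniformly) covers form a rational subspace. This subspace is closed because $R_T(u)\le R_T(v)+T\|u-v\|$. ∎

Now let $\mathscr F$ cover $B$. For each $x\in B$, fix $j(x)\in K$ with $\langle j(x),x\rangle=\|x\|$. Call a pair $(X,G)$, with $X\subset B$ and $G\subset K$, a *subgame* if:

- $X$ is a vector space over the rationals;
- $G=-G$ and $j(X)\subset G$;
- every member of $\mathscr F$ plays in $X$ as long as its gradients come from $G$.

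The next lemma is the key step. An adversary who stays in $G$ confines the learner to $X$. The learner must still compete with all of $B$, so $X$ has to imitate every comparator as far as $G$ can tell.

**Lemma 6.** *Let $(X,G)$ be a subgame. For every $u\in B$ there is a unique $Pu\in\overline X$ such that $\langle g,Pu\rangle=\langle g,u\rangle$ for all $g\in G$. The map $P$ is a linear projection onto $\overline X$, and $\|P\|\le1$.*

*Proof.* The seminorm $|x|_G=\sup_{g\in G}\langle g,x\rangle$ is at most $\|x\|$. Equality holds on $X$, and hence on $\overline X$.

Suppose that $|x-u|_G>\delta>0$ for all $x\in X$. Against any member of $\mathscr F$, choose $g_t\in G$ with $\langle g_t,w_t-u\rangle>\delta$. This is possible in every round, since all the plays then stay in $X$. The regret is at least $\delta T$ for all $T$, so $u$ is not covered, a contradiction.

Thus there are $x_n\in X$ with $|x_n-u|_G\to0$. They form a Cauchy sequence, because $\|x_n-x_m\|=|x_n-x_m|_G$. Their limit $Pu$ agrees with $u$ on $G$. It is unique because $|\cdot|_G$ is a norm on $\overline X$. Uniqueness shows that $P$ is linear and fixes $\overline X$. Finally, $\|Pu\|=|Pu|_G=|u|_G\le\|u\|$. ∎

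In the language of Banach space theory, the learner acts as a projectional generator (see [18]). We can therefore apply the decomposition method of Amir and Lindenstrauss [1].

**Lemma 7.** *Let $B$ be coverable, with uncountable density $\kappa$. There are projections $P_\alpha$ of norm at most 1, indexed by the ordinals $\alpha\le\kappa$, such that:*

1. *$P_0=0$, $P_\kappa=I$, and $P_\alpha P_\beta=P_\beta P_\alpha=P_\alpha$ for $\alpha\le\beta$.*
2. *For each limit ordinal $\lambda$, the space $P_\lambda B$ is the closure of $\bigcup_{\alpha<\lambda}P_\alpha B$.*
3. *The blocks $B_\alpha=(P_{\alpha+1}-P_\alpha)B$, for $\alpha<\kappa$, are closed subspaces of density less than $\kappa$. Together they have dense span.*

*In particular, for $u\in B_\alpha$,*
$$P_\beta u=0\ \text{ if }\beta\le\alpha,\qquad P_\beta u=u\ \text{ if }\beta>\alpha.\tag{1}$$

*Proof.* Take a dense set $\{x_\beta:\beta<\kappa\}$. For $\alpha\ge1$, let $(X_\alpha,G_\alpha)$ be the smallest subgame containing every $x_\beta$ with $\beta<\alpha$, and let $P_\alpha$ be its projection. Set $P_0=0$.

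A subgame is a pair closed under countably many operations, each with finitely many arguments. Hence $|X_\alpha|\le\max(|\alpha|,\aleph_0)$, and $X_\lambda=\bigcup_{1\le\alpha<\lambda}X_\alpha$ at limit ordinals. This gives part 2 and the density bound.

For $1\le\alpha\le\beta$, we have $P_\beta P_\alpha=P_\alpha$ because $X_\alpha\subset X_\beta$. We have $P_\alpha P_\beta=P_\alpha$ because $P_\beta u$ agrees with $u$ on $G_\alpha\subset G_\beta$. Part 1 and (1) follow, and each block is the range of a bounded projection.

By transfinite induction using part 2, $P_\alpha B$ lies in the closed span of the blocks that precede $\alpha$. Take $\alpha=\kappa$. ∎

## 3 From Consistent Algorithms to Coordinate-Wise Betting

Our building block is the *ONS bettor* of [10, Algorithm 1 and Theorem 1]. It starts with wealth $\epsilon>0$, receives gradients in $[-1,1]$, and never bets more than half its wealth. Its total loss is therefore at most $\epsilon$, and its $t$th bet has magnitude at most $2^t\epsilon$. For each fixed $\epsilon$ and comparator, its worst-case regret is $O(\sqrt{T\ln T})$.

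The coordinate-wise method of [10, Algorithm 4] divides the initial wealth among the coordinates according to a prior. No prior gives positive weight to uncountably many coordinates. We instead fund a coordinate when it becomes relevant.

> **Algorithm 2: Coordinate-wise betting with a growing dictionary**
>
> **Require:** a rule that assigns a countable set $D_t\subset B$ to each history $g_1,\dots,g_t$.
>
> For $t=1,2,\dots$:
> 1. Get a bet $z_{t,s,k}$ from each existing bettor $(s,k)$.
> 2. Play $w_t=\sum_{s<t}\sum_k z_{t,s,k}\gamma_{s,k}$, and receive $g_t$.
> 3. Send $\langle g_t,\gamma_{s,k}\rangle$ to bettor $(s,k)$.
> 4. Normalize the nonzero elements of $D_t$ and list them as $\gamma_{t,1},\gamma_{t,2},\dots$. For each, start an ONS bettor $(t,k)$ with wealth $2^{-t-k}$.

**Lemma 8.** *Algorithm 2 is well defined. Fix a gradient sequence and $u\in B$. Suppose that for every $\delta>0$, some $v$ in the span of $\bigcup_tD_t$ satisfies $\sup_t|\langle g_t,u-v\rangle|\le\delta$. Then $\limsup_T R_T(u)/T\le0$.*

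*Proof.* The initial wealths sum to at most 1, so the series for $w_t$ converges absolutely.

Write $v=\sum_{(s,k)\in F}c_{s,k}\gamma_{s,k}$ with $F$ finite. The bettors outside $F$ lose at most 1 in total. Bettor $(s,k)\in F$ has regret $O(\sqrt{T\ln T})$ against $c_{s,k}$, and the rounds before it starts add at most $s|c_{s,k}|$. Thus $R_T(v)\le O(\sqrt{T\ln T})$, while $R_T(u)\le R_T(v)+\delta T$. ∎

**Theorem 9.** *For any Banach space $B$, the following are equivalent.*

- *(a) There is a consistent algorithm.*
- *(b) $B$ is coverable.*
- *(c) $B$ has a sparse dictionary $\Gamma$, that is, $B$ is weakly Lindelöf determined.*

*When they hold, Algorithm 2 with $D_t=\{\gamma\in\Gamma:\langle g_t,\gamma\rangle\ne0\}$ is consistent.*

*Proof.* That (a) implies (b) is immediate.

**(c) implies (a).** Approximate $u$ in norm by a finite combination of elements of $\Gamma$. Delete the elements that belong to no $D_t$. Every $g_t$ vanishes on the deleted elements, so Lemma 8 applies.

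**(b) implies (c).** We use induction on the density. A separable space has a countable dictionary. Otherwise take the blocks of Lemma 7. Each is coverable by Lemma 5, so each has a sparse dictionary. Their union is a dictionary for $B$. It remains to show that any $g\in K$ vanishes on all but countably many blocks.

Suppose not, and let $\omega_1$ be the first uncountable ordinal. Then there are $\epsilon>0$, strictly increasing ordinals $(\alpha_\xi)_{\xi<\omega_1}$, and unit vectors $u_\xi\in B_{\alpha_\xi}$ with $\langle g,u_\xi\rangle>\epsilon$. Put $\lambda=\sup_\xi\alpha_\xi$.

For any $w\in B$, the vector $P_\lambda w$ is the limit of a sequence from $\bigcup_\xi P_{\alpha_\xi}B$. Countable subsets of $\omega_1$ are bounded, so this sequence and its limit lie in a single $P_{\alpha_\xi}B$. For that $\xi$,
$$P_{\alpha_\xi}w=P_{\alpha_\xi}P_\lambda w=P_\lambda w.$$

Against each member of the covering family, choose such an index $\xi_t$ for the play $w_t$, and answer with
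$$g_t=\tfrac12\,g\circ\big(P_{\alpha_{\xi_t}}-P_\lambda\big)\in K.$$
The algorithm's loss is zero in every round. Over all algorithms and rounds we use only countably many indices, so some $\eta<\omega_1$ exceeds them all. By (1), $\langle g_t,u_\eta\rangle<-\epsilon/2$ in every one of these rounds. Each member of the family thus has a sequence on which $R_T(u_\eta)\ge\epsilon T/2$ for all $T$. So $u_\eta$ is not covered, a contradiction. ∎

By Fact A.1, every reflexive space has a consistent algorithm. No modulus of convexity or smoothness is needed.

## 4 Reduction to Hilbert Spaces

Algorithm 2 need not have a regret bound, because the adversary can postpone the round in which a coordinate is funded. We now identify the spaces where this can be avoided.

A Banach space $E$ is *Hilbert-generated* if there are a Hilbert space $H$ and a linear map $J:H\to E$ with $\|J\|\le1$ and dense range. Separable spaces are examples: map the $n$th basis vector of $\ell_2$ to $2^{-n}x_n$, where $(x_n)$ is dense in the unit ball. So is $L_1(\mu)$ for a finite measure $\mu$, since it contains $L_2(\mu)$ densely.

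In any Hilbert space, the second reduction [10, Theorem 2] combines the ONS bettor with gradient descent on the unit ball. The result is an algorithm $\mathcal A_H$ with $\bar R^H_T(h)=O(\sqrt{T\ln T})$ for each fixed $h$. We map its predictions into $E$ and treat membership of $B$ as a constraint.

> **Algorithm 3: Hilbert space reduction**
>
> **Require:** a map $J:H\to E$ as above, and a closed subspace $B\subset E$.
>
> For $t=1,2,\dots$:
> 1. Get $h_t$ from $\mathcal A_H$, and set $z_t=Jh_t$.
> 2. Play $w_t$ and form $\tilde g_t$ as in Algorithm 1, with $W=B$.
> 3. Send $J^\star\tilde g_t$ to $\mathcal A_H$.

The same spaces also mark the limit of algorithms whose memory can be erased. Call $\mathcal A$ *resettable* if there is a countable family $\mathscr F$ such that every history has an extension $\sigma$ whose continuation $\mathcal A(\sigma,\cdot)$ belongs to $\mathscr F$.

**Theorem 10.** *For any Banach space $B$, the following are equivalent.*

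- *(a) Some algorithm has a regret bound.*
- *(b) Some algorithm of the form $w_t=F_t(g_1+\dots+g_{t-1})$ is consistent.*
- *(c) Some resettable algorithm is consistent.*
- *(d) $B$ is uniformly coverable.*
- *(e) $B$ has a uniformly sparse dictionary.*
- *(f) $B$ is a closed subspace of a Hilbert-generated space.*

*When they hold, Algorithm 3 guarantees, for every $u\in B$,*
$$\bar R_T(u)\le1+2\inf_{h\in H}\Big(\bar R^H_T(h)+T\|Jh-u\|\Big)=o(T).\tag{2}$$

The equivalence of (e) and (f) is known [11], and we include the direction we need. The passage from (d) to (e) is related to the results of [15, 24], but our proof does not use them. It relies on the usual binary-search lower bound for thresholds.

**Lemma 11.** *Let $u_1,\dots,u_{2^T}\in B$ and $f_1,\dots,f_{2^T}\in K$ satisfy $\langle f_j,u_i\rangle=0$ for $i<j$, and $\langle f_j,u_i\rangle\ge\delta$ for $i\ge j$. Then every algorithm has $\max_i\bar R_T(u_i)\ge\delta T/2$.*

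*Proof.* Maintain an interval of indices, initially all of them. In round $t$, let $j$ be the first index of its upper half. If $\langle f_j,w_t\rangle\ge\delta/2$, play $f_j$ and keep the lower half. Otherwise play $-f_j$ and keep the upper half. Each round adds at least $\delta/2$ to the regret against every surviving index, and one index survives all $T$ rounds. ∎

*Proof of Theorem 10.*

**(a) implies (b).** Let $\mathcal A$ have a regret bound. Appending zero gradients shows that $\bar R_t(0)$ is nondecreasing in $t$, so it is always finite.

For $\|\theta\|_\star\le t$, let $L_t(\theta)$ be the supremum of the total loss of $\mathcal A$ over histories of length $t$ with sum $\theta$. This is at most $\bar R_t(0)$. Choose such a history within $2^{-t-1}$ of the supremum, and let $F_{t+1}(\theta)$ be the next play of $\mathcal A$. Extending that history by $g\in K$ gives
$$\langle g,F_{t+1}(\theta)\rangle\le L_{t+1}(\theta+g)-L_t(\theta)+2^{-t-1}.$$
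These inequalities telescope. On a sequence with sum $\theta_T$, the new algorithm has regret at most
$$1+L_T(\theta_T)-\langle\theta_T,u\rangle\le1+\bar R^{\mathcal A}_T(u).$$

**(b) implies (c).** Extend a history by the negatives of its gradients. The sum becomes zero, so the continuation depends only on the length of the extended history.

**(c) implies (d).** We show that the family $\mathscr F$ of continuations uniformly covers every $u$. The argument is a form of the locking-sequence lemma of inductive inference [6].

If $u$ is not uniformly covered, there is $\epsilon>0$ such that every member of $\mathscr F$ has $\limsup_T\bar R_T(u)/T>2\epsilon$. Extend the current history until the continuation lies in $\mathscr F$, say at time $n$. For arbitrarily large $T$, some further $T$ gradients add more than $2\epsilon T$ to the regret. For $T$ large enough,
$$R_{n+T}(u)\ge R_n(u)+2\epsilon T>\epsilon(n+T).$$
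Repeating this forever produces one sequence on which consistency fails.

**(d) implies (e).** Again we use induction on the density. In a separable space, split a countable dictionary into singletons. Otherwise each block $B_\alpha$ of Lemma 7 is uniformly coverable by Lemma 5, so it has a uniformly sparse dictionary $\Gamma_\alpha$. Let $\Gamma=\bigcup_\alpha\Gamma_\alpha$.

Fix $\epsilon>0$. Write $\Gamma_\alpha=\bigcup_n\Gamma_{\alpha,n}$, where $\Gamma_{\alpha,n}$ is $\epsilon$-thin with constant $N_{\alpha,n}$. Give each $\gamma\in\Gamma_\alpha$ a label $(n,N,\mathcal A,T)$, with $\mathcal A$ in the family that uniformly covers $B$, such that
$$\gamma\in\Gamma_{\alpha,n},\qquad N=N_{\alpha,n},\qquad \bar R^{\mathcal A}_T(\gamma)<\epsilon T/4.$$
There are countably many labels. It suffices to show that the elements with one label form an $\epsilon$-thin set.

Fix a label and $g\in K$. In any one block, at most $N$ elements with this label have $|\langle g,\gamma\rangle|>\epsilon$. Suppose that $2^T$ different blocks $\alpha_1<\dots<\alpha_{2^T}$ contain elements $\gamma_i$ with this label and $\langle g,\gamma_i\rangle>\epsilon$. Put
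$$f_j=\tfrac12\,g\circ(I-P_{\alpha_j})\in K.$$
By (1), Lemma 11 applies with $\delta=\epsilon/2$. It gives $\bar R^{\mathcal A}_T(\gamma_i)\ge\epsilon T/4$ for some $i$, contradicting the label. The same argument applies to $-g$. The set is therefore $\epsilon$-thin with constant $2^{T+1}N$.

**(e) implies (f).** For each $m\ge1$, partition the dictionary $\Gamma$ into $(1/m)$-thin sets $\Gamma^{m,n}$, $n\ge1$, with constants $N^{m,n}$. Let $s_m(r)=\operatorname{sign}(r)\max(|r|-1/m,0)$ be soft thresholding. Set $H=\ell_2(\mathbb N\times\Gamma)$, and define $\Phi:K\to H$ by
$$\Phi(g)_{m,\gamma}=\frac{2^{-m-n}}{\sqrt{N^{m,n}}}\;s_m(\langle g,\gamma\rangle)\qquad\text{for }\gamma\in\Gamma^{m,n}.$$
Thinness gives $\|\Phi(g)\|^2\le\sum_{m,n}4^{-m-n}\le1$. Hence $(Jh)(g)=\langle\Phi(g),h\rangle$ defines a linear map $J:H\to\ell_\infty(K)$ with $\|J\|\le1$. Let $E$ be the closure of its range.

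Embed $B$ isometrically in $\ell_\infty(K)$ by regarding $u$ as the function $g\mapsto\langle g,u\rangle$. For $\gamma\in\Gamma$, the function $g\mapsto s_m(\langle g,\gamma\rangle)$ lies in the range of $J$ and is within $1/m$ of $\gamma$. So $\Gamma\subset E$, and therefore $B\subset E$.

**(f) implies (a).** For any $h\in H$,
$$\sum_{t=1}^T\langle\tilde g_t,Jh_t-u\rangle\le\sum_{t=1}^T\langle J^\star\tilde g_t,h_t-h\rangle+T\|Jh-u\|.$$
Lemma 3 now gives the inequality in (2). The bound is $o(T)$ because $J$ has dense range. ∎

The constraint reduction is needed here even though the problem has no constraints. For $1<p<2$ and uncountable $I$, the space $\ell_p(I)$ is superreflexive. But every bounded operator from a Hilbert space into it is compact, by Pitt's theorem [13], and so has separable range. We cannot take $E=B$.

Both theorems extend to constrained problems.

**Corollary 12.** *Let $W$ be a closed convex set with dense linear span in $B$. Some algorithm plays in $W$ and is consistent against all comparators in $W$ if and only if $B$ satisfies Theorem 9. The same holds for regret bounds and Theorem 10.*

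*Proof.* Lemma 5 gives necessity, and Lemma 3 gives sufficiency. ∎

## 5 Separating the Guarantees

In a superreflexive space, mirror descent has regret $O(T^{1-1/q})$ on the unit ball for some finite $q\ge2$ [23, 26]. The reductions of [10] then give $\bar R_T(u)=O(T^{1-1/q}+\sqrt{T\ln T})$ for every $u$. In all other spaces, the $o(T)$ in (2) cannot be replaced by any fixed rate.

**Proposition 13.** *Suppose that $B$ is not superreflexive and $1\le r(T)=o(T)$. For any algorithm, the set of $u$ with $\bar R_T(u)=O(r(T))$ is meagre in $B$.*

*Proof.* The set is the union of the closed sets
$$C_k=\{u:\bar R_T(u)\le k\,r(T)\text{ for all }T\}.$$
Suppose that some $C_k$ contains a closed ball of radius $\delta$. Translating the plays, we may centre the ball at 0. Fact A.3, with its vectors scaled by $\delta$, and Lemma 11 then give $k\,r(T)\ge\delta T/4$ for all $T$. This is impossible, so every $C_k$ has empty interior. ∎

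The gap between consistency and regret bounds has an algorithmic meaning. On linear losses, Follow-the-Regularized-Leader with any predetermined regularizers and tie-breaking has the form in Theorem 10(b), so it is resettable. It remains resettable if the regularizer also depends on $\sum_{s<t}\|g_s\|_\star^2$. Indeed, after cancelling the gradient sum, the adversary can append a pair $g,-g$ that makes this quantity an integer.

**Theorem 14.** *There is a Banach space, which can be taken reflexive, with the following properties. Algorithm 2 is consistent. Every resettable algorithm has $\limsup_T R_T(u)/T>0$ for some $u$ in the unit ball and some gradient sequence.*

*Proof.* The proof that (c) implies (d) in Theorem 10 treats one comparator at a time. By Lemma 5, a resettable algorithm that is consistent on the unit ball would make $B$ uniformly coverable. So we need only a space with a sparse dictionary and no regret bound. Facts A.1 and A.2 supply a reflexive one. ∎

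A simple space with these two properties, following the constructions of [5, 19], can also be checked directly. Let $\Omega=\prod_{n\ge1}\{1,\dots,n\}$, with the product topology. Call a subset of $\Omega$ a *fan* if, for some $n$, its elements agree before position $n$ and are pairwise distinct at position $n$. Complete the finitely supported functions on $\Omega$ in the norm
$$\|x\|=\sup_{F\text{ a fan}}\ \sum_{\omega\in F}|x_\omega|.$$

*The unit vectors $e_\omega$ form a sparse dictionary.* Any infinite subset of $\Omega$ contains a convergent sequence $(\omega_k)$ whose terms first differ from the limit at strictly increasing positions. A fan contains at most two of these terms. Hence $\|\sum_{k\le m}\pm e_{\omega_k}\|\le2$, and $\sum_k|\langle g,e_{\omega_k}\rangle|\le2$ for $g\in K$. So for each $\epsilon>0$, only finitely many $\omega$ have $|\langle g,e_\omega\rangle|>\epsilon$.

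*No algorithm has a regret bound.* Otherwise the sets $\Omega_T=\{\omega:\bar R_T(e_\omega)<T/2\}$ would cover $\Omega$. By Baire's theorem, some $\Omega_T$ is dense in a cylinder, so it contains a fan of size $2^T$. The indicators of the subsets of this fan belong to $K$. Lemma 11 with $\delta=1$ gives a contradiction.

Algorithm 2 escapes Theorem 14 because it remembers when each coordinate appeared. The adversary cannot erase that information.

## 6 Gradients from a Predual

When $B=X^\star$, it is natural to allow only gradients from $X$. For example, a learner who plays measures on $[0,1]$ may face only continuous losses. A third classical property governs this case.

**Theorem 15.** *Let $B=X^\star$, and restrict the gradients to the unit ball of $X$. A consistent algorithm exists if and only if $B$ has the Radon–Nikodým property. When it does, Algorithm 2 is consistent for a suitable rule $D_t$.*

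*Proof.* We use the equivalent conditions in Fact A.4.

**Necessity.** Let $Y\subset X$ be a separable subspace, and let $G$ be a countable dense subset of its unit ball. The plays of a consistent algorithm on histories from $G$ form a countable set $D$. The adversary of Lemma 6 shows that every $u\in B$ satisfies
$$\inf_{w\in D}\ \sup_{g\in G}\langle g,w-u\rangle=0.$$
The supremum is the norm of the restriction of $w-u$ to $Y$. Every element of $Y^\star$ is the restriction of some $u\in B$, so $Y^\star$ is separable.

**Sufficiency.** For an integer $m\ge1$, let $Z_m$ be the closed ball of radius $m$ in $B$. From what remains of $Z_m$, repeatedly remove a nonempty, relatively weak\* open set of diameter at most $1/m$. Transfinite repetition gives a well-ordered partition $(U_\xi)$ of $Z_m$, in which each initial union $\bigcup_{\eta\le\xi}U_\eta$ is relatively weak\* open.

By compactness, every nonempty weak\* closed set $V\subset Z_m$ meets a piece of largest index. Call this index $\xi(V)$, and choose a point $v_m(V)\in V\cap U_{\xi(V)}$.

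A *cell* of $Z_m$ at time $t$ is a nonempty subset cut out by finitely many constraints $a\le\langle g_s,\cdot\rangle\le b$, with $s\le t$ and $a,b$ rational. Let $D_t$ consist of the points $v_m(V)$ for all $m$ and all cells at time $t$. This set is countable.

Fix a gradient sequence, a comparator $u$, and $m\ge\|u\|$. Among the cells of $Z_m$ that contain $u$, at all times, choose $V$ with least $\xi(V)$. Given any $t$, add a constraint on $g_t$ of width at most $1/m$ that $u$ satisfies. The resulting cell $V'\subset V$ has $\xi(V')=\xi(V)$ by minimality. Therefore
$$|\langle g_t,v_m(V)-u\rangle|\le\|v_m(V)-v_m(V')\|+|\langle g_t,v_m(V')-u\rangle|\le2/m.$$
Since $m$ can be arbitrarily large, Lemma 8 applies. ∎

The rule $D_t$ is a version of the Asplund generators of Cúth and Fabian [8], and the rank argument resembles the use of ordinal Littlestone dimension in [7].

If $X$ is separable, the theorem says that consistency is possible exactly when $X^\star$ is separable. So $\ell_\infty$, $L_\infty[0,1]$ and the measures on $[0,1]$ admit no consistent algorithm, even with gradients restricted to $\ell_1$, $L_1[0,1]$ and $C[0,1]$ respectively.

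## 7 Reductions for Experts and Classifiers

Many prediction problems become Banach space problems once the losses are used to define the norm. Consider an arbitrary set $\mathcal E$ of experts and a forecaster who plays finite mixtures of them.

**Corollary 16.** *Let the set of loss vectors $\mathcal L\subset[-1,1]^{\mathcal E}$ be nonempty, convex, symmetric, and closed in the product topology.*

1. *Some forecaster is consistent against every expert if and only if $\mathcal L$ is a Corson compact.*
2. *Some forecaster has a regret bound against every expert if and only if $\mathcal L$ is homeomorphic to a weakly compact subset of a Hilbert space.*

*Proof.* Give the finitely supported weights on $\mathcal E$ the seminorm $\sup_{\ell\in\mathcal L}\langle\ell,\cdot\rangle$. Factor out its kernel and complete, obtaining $B$. By the bipolar theorem, the dual ball of $B$ is $\mathcal L$, and its weak\* topology is the product topology.

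Apply Corollary 12 to the closed convex hull of the experts, and use Facts A.1 and A.2. Approximating the $t$th play within $2^{-t}$ by a finite mixture adds at most 1 to the regret. ∎

Thus both kinds of learnability depend only on the topology of the loss class.

For binary classification, Theorem 10 shows that one of the oldest online algorithms is universal.

**Theorem 17.** *For a class $\mathcal H\subset\{-1,1\}^{\mathcal X}$, the following are equivalent.*

- *(a) $\mathcal H$ is a countable union of classes of finite Littlestone dimension.*
- *(b) There is a map $\phi$ from $\mathcal X$ to the unit ball of a Hilbert space $H$ such that each $f\in\mathcal H$ has a vector $h_f\in H$ with $f(x)\langle\phi(x),h_f\rangle\ge1$ for all $x$.*

*Proof.* Under (b), the Perceptron makes at most $\|h_f\|^2$ mistakes when the target is $f$. So $\{f:\|h_f\|\le n\}$ has Littlestone dimension at most $n^2$, which gives (a).

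Assume (a), and let $B$ be the closed span of $\mathcal H$ in $\ell_\infty(\mathcal X)$. Fix one of the subclasses $\mathcal H'$, with Littlestone dimension at most $d$, where $d\ge1$. We construct an algorithm in $B$ with a regret bound against $\mathcal H'$.

*Finite subclasses.* We use two results of Rakhlin et al. [25]. First, the minimax regret for mixtures over a finite class is at most twice its sequential Rademacher complexity
$$\sup_{\mathbf g}\ \mathbb E\max_f\sum_{t=1}^T\sigma_t\langle\mathbf g_t(\sigma_1,\dots,\sigma_{t-1}),f\rangle.$$
Here the $\sigma_t$ are independent signs, and $\mathbf g$ ranges over trees labelled by the adversary's moves. Second, if the labels are point evaluations and the class is binary with Littlestone dimension at most $d$, this complexity is $O(\sqrt{dT\ln(eT)})$.

On a finite set $F\subset\mathcal H'$, every $g\in K$ agrees with a convex combination of signed point evaluations, by finite-dimensional separation. The expectation above is convex in each label, and the signs of the labels can be absorbed into the $\sigma_t$. So for each horizon $T$, some strategy plays in the convex hull of $F$ and has regret at most $b_T=O(\sqrt{dT\ln(eT)})$ against $F$. The bound $b_T$ does not depend on $F$.

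*Compactness.* Suppose that the two iterated limits of some array $f_i(x_j)$, with $f_i\in\mathcal H'$, exist and differ. After passing to subsequences, $f_i(x_j)$ has one sign for $i<j$ and the other for $i>j$. Binary search then shows that the Littlestone dimension is infinite, a contradiction. By Fact A.5, the closed convex hull $C$ of $\mathcal H'$ is therefore weakly compact.

The $T$-round strategies with plays in $C$ form a compact product space. For each $f$, those with worst-case regret at most $b_T$ against $f$ form a closed subset. These subsets have the finite intersection property, so one strategy works against all of $\mathcal H'$. Restarting at powers of two gives $\bar R_T(f)=o(T)$ for every $f\in\mathcal H'$.

*The kernel.* The countably many algorithms just constructed uniformly cover $\mathcal H$. Lemma 5 and Theorem 10 give a map $J:H\to E\supset B$ with $\|J\|\le1$ and dense range. Extend evaluation at $x$ to a functional $\delta_x$ on $E$ of norm at most 1, and put $\phi(x)=J^\star\delta_x$. Choose $h_f$ with $\|Jh_f-2f\|\le1$. Then
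$$f(x)\langle\phi(x),h_f\rangle=f(x)\langle\delta_x,Jh_f\rangle\ge1.\qquad∎$$

Together with Lu's theorem [20], this shows that whenever any learner has a mistake bound depending only on the target, so does the kernel Perceptron for some kernel. The margin depends on the target, so there is no conflict with lower bounds for embeddings with a common margin [3].

## 8 Conclusions

A learner with no regret imposes a coordinate system on its Banach space, and the strength of its guarantee determines how sparse the gradients are in those coordinates. This identifies the spaces that admit consistent algorithms and those that admit regret bounds. In both cases the reductions of Cutkosky and Orabona suffice, whereas algorithms that remember only the gradient sum succeed only in the smaller class. It remains open to describe the spaces in which Algorithm 3 can also match the best attainable rates.

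## References

[1] D. Amir and J. Lindenstrauss. The structure of weakly compact sets in Banach spaces. *Ann. of Math.*, 1968.

[2] S. Argyros and S. Mercourakis. On weakly Lindelöf Banach spaces. *Rocky Mountain J. Math.*, 1993.

[3] S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.

[4] Y. Benyamini, M. E. Rudin, and M. Wage. Continuous images of weakly compact subsets of Banach spaces. *Pacific J. Math.*, 1977.

[5] Y. Benyamini and T. Starbird. Embedding weakly compact sets into Hilbert space. *Israel J. Math.*, 1976.

[6] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 1975.

[7] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

[8] M. Cúth and M. Fabian. Asplund spaces characterized by rich families and separable reduction of Fréchet subdifferentiability. *J. Funct. Anal.*, 2016.

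[9] A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.

[10] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018. arXiv:1802.06293.

[11] M. Fabian, G. Godefroy, V. Montesinos, and V. Zizler. Inner characterizations of weakly compactly generated Banach spaces and their relatives. *J. Math. Anal. Appl.*, 2004.

[12] M. Fabian, G. Godefroy, and V. Zizler. The structure of uniformly Gâteaux smooth Banach spaces. *Israel J. Math.*, 2001.

[13] M. Fabian, P. Habala, P. Hájek, V. Montesinos, and V. Zizler. *Banach Space Theory*. Springer, 2011.

[14] D. Foster, A. Rakhlin, and K. Sridharan. Adaptive online learning. *NeurIPS*, 2015.

[15] G. Grelier and M. Raja. Subspaces of Hilbert-generated Banach spaces and the quantification of super weak compactness. *J. Funct. Anal.*, 2023.

[16] A. Grothendieck. Critères de compacité dans les espaces fonctionnels généraux. *Amer. J. Math.*, 1952.

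[17] G. Gruenhage. Covering properties on $X^2\setminus\Delta$, W-sets, and compact subsets of $\Sigma$-products. *Topology Appl.*, 1984.

[18] W. Kubiś. Banach spaces with projectional skeletons. *J. Math. Anal. Appl.*, 2009.

[19] D. Kutzarova and S. Troyanski. Reflexive Banach spaces without equivalent norms which are uniformly convex or uniformly differentiable in every direction. *Studia Math.*, 1982.

[20] Z. Lu. When is inductive inference possible? *NeurIPS*, 2024.

[21] I. Namioka and R. R. Phelps. Banach spaces which are Asplund spaces. *Duke Math. J.*, 1975.

[22] G. Pisier. *Martingales in Banach Spaces*. Cambridge University Press, 2016.

[23] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.

[24] M. Raja. Super WCG Banach spaces. *J. Math. Anal. Appl.*, 2016.

[25] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: random averages, combinatorial parameters, and learnability. *NeurIPS*, 2010.

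[26] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

[27] K. Sridharan and A. Tewari. Convex games in Banach spaces. *COLT*, 2010.

[28] C. Stegall. The Radon–Nikodym property in conjugate Banach spaces. *Trans. Amer. Math. Soc.*, 1975.

## Appendix A: Facts About Banach Spaces

Throughout, the dual ball $K$ carries the weak\* topology.

**Fact A.1** [1, 2, 11]. A compact space is *Corson* if it is homeomorphic to a set of countably supported points in some product $\mathbb R^I$. A Banach space has a sparse dictionary if and only if $K$ is Corson. Such spaces are called *weakly Lindelöf determined*, and they include all reflexive spaces.

**Fact A.2** [4, 12, 19]. The following are equivalent:

- $B$ is a subspace of a Hilbert-generated space.
- $K$ is homeomorphic to a weakly compact subset of a Hilbert space.
- $B$ has an equivalent uniformly Gâteaux differentiable norm.

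There is a reflexive space with no such norm.

**Fact A.3** (James; see [22]). A space is *superreflexive* if it has an equivalent uniformly convex norm. If $B$ is not superreflexive, then for every $n$ there are $u_1,\dots,u_n$ in its unit ball and $f_1,\dots,f_n\in K$ such that $\langle f_j,u_i\rangle=0$ for $i<j$, and $\langle f_j,u_i\rangle=1/2$ for $i\ge j$.

**Fact A.4** [21, 28]; see also [13]. The following are equivalent:

- $X^\star$ has the Radon–Nikodým property.
- Every separable subspace of $X$ has a separable dual.
- Every nonempty bounded subset of $X^\star$ has nonempty, relatively weak\* open subsets of arbitrarily small norm diameter.

**Fact A.5** (Grothendieck [16]; Krein, see [13]). Let $\mathcal H\subset\ell_\infty(\mathcal X)$ be bounded. Suppose that
$$\lim_i\lim_jf_i(x_j)=\lim_j\lim_if_i(x_j)$$
for all sequences $f_i\in\mathcal H$ and $x_j\in\mathcal X$ for which both sides exist. Then the closed convex hull of $\mathcal H$ is weakly compact.
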